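\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{First passage of sums of free variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random sums of free variables have been studied when the number of terms is independent of the summands. We let the summands determine this number, by stopping a sum of free identically distributed self-adjoint variables when it first ceases to be positive. The stopping index is then an operator, given by Cuculescu's projections. Suppose that the sums, without centering, are attracted to a free strictly stable law with index $\alpha$ and positivity parameter $p\in(0,1)$. We prove that the tail of the index is regularly varying with decay exponent $(1-p)/(p+\alpha(1-p))$, and that the surviving part of the sum has a limit law depending only on $(\alpha,p)$. For symmetric summands of this kind, Sparre Andersen's universal exponent $1/2$ is therefore replaced by $1/(1+\alpha)$. For centered summands with finite non-zero variance the exponent is $1/3$, and the Rayleigh limit is replaced by a compactly supported law, which we characterize by a differential equation. In this case an additional logarithmic moment gives the exact asymptotics of the tail.
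\end{abstract}

\section{Introduction}
Let $\{Z_j\}$ be independent identically distributed (iid) real random variables, let $\Sigma_n=Z_1+\dots+Z_n$, and let $N=\min\{n\ge1:\Sigma_n\le0\}$. The index $N$ and the random sum $\Sigma_N$ are the basic objects of fluctuation theory. We recall three results from \cite{SA}, \cite{Rog}, \cite{Feller} and \cite{Bolt}. See \cite{AS,DW} for surveys.

\begin{theorem}\label{classical}
(i) If $Z_1$ is symmetric and has no atoms, then $\mathbb P\{N>n\}=\binom{2n}{n}4^{-n}$.

\noindent(ii) If $\Sigma_n$, suitably scaled, converges weakly to a strictly stable law which gives mass $p\in(0,1)$ to $(0,\infty)$, then $\mathbb P\{N>n\}$ is regularly varying of index $-(1-p)$.

\noindent(iii) If $Z_1$ has mean $0$ and variance $\sigma^2\in(0,\infty)$, then
\[
\mathbb P\{N>n\}\sim\frac{|\mathbb E\Sigma_N|}{\sigma\sqrt{\pi/2}}\,n^{-1/2}.
\]
Given $N>n$, the law of $\Sigma_n/(\sigma\sqrt n)$ converges to the Rayleigh law $ye^{-y^2/2}dy$ on $(0,\infty)$, whose mean is $\sqrt{\pi/2}$.
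\end{theorem}

Bose and Vishwakarma \cite{BoV} studied random sums $a_1+\dots+a_N$ of free variables. Their index is a classical random variable, independent of the summands. Their limit theorems have the classical form, with a semi-circle variable in place of the Gaussian one. We ask what happens when the summands themselves decide when to stop: \emph{how long does a sum of free variables stay positive?}

Such an index cannot commute with the summands (Remark \ref{commute}), but it has a standard definition. Put $\mathcal S_n=a_1+\dots+a_n$ and fix a starting point $x\ge0$. Following Cuculescu \cite{Cuc}, let
\begin{equation}\label{defq}
q_0=1,\qquad q_n=\I_{(0,\infty)}\big(q_{n-1}(x+\mathcal S_n)q_{n-1}\big).
\end{equation}
At each step the sum is compressed to the subspace that has survived so far, and the positive spectral subspace is retained. For commuting summands, $q_n$ is the indicator that $x+\mathcal S_k>0$ for $1\le k\le n$. We write $\varphi\{N>n\}$ for the trace of $q_n$.

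Cuculescu's projections are a standard tool for maximal inequalities, and there is a general theory of stopping in operator algebras (see \cite{BL}). The limit laws of unstopped free sums correspond exactly to the classical ones \cite{BP}. We know of no earlier determination of the decay of $\varphi\{N>n\}$. The survival problem for Dyson Brownian motion in \cite{Gau} is a different one: there the dimension is fixed and no eigenvalue may cross the boundary.

We find that the correspondence with classical probability fails for first passage. Under the free version of the hypothesis of Theorem \ref{classical}(ii), with stability index $\alpha$, the tail $\varphi\{N>n\}$ is regularly varying of index $-\theta$, where
\[
\theta=\frac{1-p}{p+\alpha(1-p)}.
\]
This agrees with the classical exponent only when $\alpha=1$. For centered summands with finite non-zero variance it equals $1/3$.

The proof passes to a nonlinear transport equation on the half-line. It adapts the following known ideas. Denisov, Sakhanenko and Wachtel \cite{DSW} obtain classical first passage asymptotics from a scaling limit and the slow variation of a killed moment. The function $y^{\alpha(1-p)}$ is harmonic for the killed classical stable process \cite{Sil}, and we show that its integral is also conserved by the nonlinear equation. For $\alpha=2$ on the whole line, the equation has a comparison principle \cite{BKM,BDLL}, and self-similar asymptotics are known \cite{BKM}. That comparison and conservation together give an $L^1$ contraction is due to Crandall and Tartar \cite{CT}. Strict contraction is a familiar way of identifying a limit for the porous medium equation \cite{Vaz}.

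Section \ref{pre} collects the facts that we quote. In Section \ref{index}, we describe the index and prove one-step estimates. Section \ref{main} states the main results, Theorems \ref{thmA} and \ref{thmB}, which are proved in Sections \ref{proofA} and \ref{proofB}. Section \ref{examples} has examples.

\section{Preliminaries}\label{pre}
The open upper and lower half-planes are $\C^+$ and $\C^-$. The letters $c,C$ denote positive constants which may change from line to line. For regular variation, Potter's bounds and asymptotic inverses, see \cite[Section 1.5]{BGT}.
\vskip5pt

\noindent\textbf{Variables and trace inequalities.}
Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$. A variable is a self-adjoint operator affiliated with $\mathcal A$. Let $\mathcal D$ be the space of $f\in C^2(\R)$ which vanish at infinity and satisfy
\[
\|f\|_*:=\|f'\|_1+\|f'\|_\infty+\|f''\|_\infty<\infty .
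\]
For real $f\in\mathcal D$ and variables $X,X',E$ with $E$ bounded,
\begin{align}
|\varphi(f(X))-\varphi(f(X'))|&\le\|f'\|_1\,\varphi(\operatorname{supp}(X-X')),\label{rank}\\
|\varphi(f(X+E))-\varphi(f(X))-\varphi(f'(X)E)|&\le\tfrac12\|f''\|_\infty\,\varphi(E^2).\label{taylor}
\end{align}
The first is the rank inequality. For bounded $X$, the second is Klein's inequality $\varphi(g(X+E))\ge\varphi(g(X))+\varphi(g'(X)E)$ for the convex functions $g(y)=\frac12\|f''\|_\infty y^2\pm f(y)$. It extends to all $X$ by truncation. Both inequalities also hold in a corner $q\mathcal Aq$ with the unnormalized trace.
\vskip5pt

\noindent\textbf{Transforms.}
The Cauchy transform of a finite measure (or a density) $\rho$ is $G_\rho(z)=\int(z-y)^{-1}\rho(dy)$. For a probability measure $\mu$, let $R_\mu(w)=G_\mu^{-1}(w)-1/w$. For every $\eta>0$, this is analytic on a neighbourhood of the sector
\[
\Delta(\eta,r)=\{w:0<|w|\le r,\ -\im w\ge\eta|w|\}
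\]
once $r$ is small enough. It is additive for sums of free variables \cite{BeV}.

We use these facts about the Hardy spaces $\mathcal H^r$ of $\C^+$ (see \cite{Gar}). If $u\in L^r$ is real and $1<r<\infty$, then $G_u\in\mathcal H^r$, with norm at most $C_r\|u\|_r$. Its boundary value is a.e.
\[
G_u(y)=\text{p.v.}\!\int\frac{u(s)}{y-s}\,ds-i\pi u(y).
\]
Every $\Phi\in\mathcal H^r$, $1<r<\infty$, is the Cauchy transform of $-\pi^{-1}\im\Phi|_\R$. Every $\Phi\in\mathcal H^1$ has $\int_\R\Phi=0$.
\vskip5pt

\noindent\textbf{Free stable laws.}
Let $0<\alpha\le2$ and $0<p<1$, with $\alpha p\le1$ and
\[
\beta:=\alpha(1-p)\le1 .
\]
The free strictly stable law $\mathsf s_{\alpha,p}$ has $R$-transform
\[
R(w)=-e^{i\pi\alpha p}w^{\alpha-1},\qquad -\pi<\arg w<0,
\]
and gives mass $p$ to $(0,\infty)$ \cite{HK}. The law $\mathsf s_{1,p}$ is a shifted Cauchy law, and $\mathsf s_{2,1/2}$ is the standard semi-circle law.

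We have $-\im R(re^{-i\vartheta})=r^{\alpha-1}\sin(\pi\alpha p-(\alpha-1)\vartheta)$. As $\vartheta$ goes from $0$ to $\pi$, the angle moves linearly from $\pi\alpha p$ to $\pi(1-\beta)$. So the sine is at least $c$ if $\alpha\le1$, and by concavity at least $c\sin\vartheta$ if $\alpha>1$. Put $\kappa=\alpha$ in the first case and $\kappa=\alpha-1$ in the second. Then $0<\kappa\le1$ and
\begin{equation}\label{elliptic}
-\im R(w)\ge c\,|\im w|^{\alpha-\kappa}|w|^{\kappa-1}>0,\qquad w\in\C^-.
\end{equation}

From now on $\{a_j\}$ are free variables with common law $\mu$, and we assume the following.
\vskip5pt
\noindent\textbf{Condition S.} For some $(\alpha,p)$ as above and some increasing homeomorphism $B$ of $(0,\infty)$, the law of $\mathcal S_n/B(n)$ converges weakly to $\mathsf s_{\alpha,p}$.
\vskip5pt
By \cite[Theorem 3.4]{BP}, the sums of iid variables with law $\mu$, divided by $B(n)$, then converge to a classical strictly stable law with parameters $(\alpha,p)$, and conversely. Hence $B$ is regularly varying of index $1/\alpha$, and $\Pi(r):=1/B^{-1}(r)$ is regularly varying of index $-\alpha$. The classical convergence criteria \cite[Chapter XVII]{Feller} give, for all $r>0$,
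\begin{equation}\label{pruitt}
\mu\{|y|>r\}+\frac1{r^2}\int_{|y|\le r}y^2\,d\mu+\frac1r\Big|\int_{|y|\le r}y\,d\mu\Big|\le C\,\Pi(r).
\end{equation}
If $\alpha\le1$, the limiting L\'evy measure charges $(0,\infty)$, and so
\begin{equation}\label{righttail}
\mu(r,\infty)\ge c_0\Pi(r)\quad\text{for some $c_0>0$ and all large $r$.}
\end{equation}
Further, as $t\to\infty$,
\begin{equation}\label{Rconv}
R_t(w):=\frac t{B(t)}R_\mu\Big(\frac w{B(t)}\Big)\longrightarrow R(w)\quad\text{locally uniformly on }\C^-.
\end{equation}
Indeed, convergence on a small sector is \cite[Proposition 5.7]{BeV}. Also $R_\mu(w)=(1+o(1))\int y(1-wy)^{-1}d\mu$ as $w\to0$ non-tangentially \cite[Proposition 2.5]{BP}. So $R_t$ is locally bounded by (\ref{pruitt}), and Vitali's theorem applies. It follows that for all $\eta,r>0$,
\begin{equation}\label{sector}
\limsup_{t\to\infty}\ \sup_{w\in\Delta(\eta,r)}|wR_t(w)|<\infty .
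\end{equation}
To see this, write $w/B(t)=w'/B(t')$ with $|w'|=r$ and $t'\ge t$. Then $wR_t(w)=(t/t')\,w'R_{t'}(w')$.

\section{The first passage index}\label{index}
With $q_n$ as in (\ref{defq}), define
\[
Y_n=q_{n-1}(x+\mathcal S_n)q_{n-1},\qquad X_n=q_n(x+\mathcal S_n)q_n,\qquad e_n=q_{n-1}-q_n .
\]
The projections $q_n$ decrease. We have $Y_n=X_{n-1}+q_{n-1}a_nq_{n-1}$, and $X_n$ is the positive part of $Y_n$. The index and the random sum are
\[
N=\sum_{n\ge1}n\,e_n,\qquad \mathcal S_N=\sum_{n\ge1}e_n\mathcal S_ne_n .
\]
Theorem \ref{thmA} will show that $\sum e_n=1$. The second formula is that of \cite{BoV}, with the projections $e_n$ in place of the indicators $\I_{\{N=n\}}$. Put
\[
m_n=\varphi(q_n)=\varphi\{N>n\},\qquad \rho_n(\cdot)=\varphi(q_n\I_{(\cdot)}(X_n)).
\]
Then $\rho_0=\delta_x$ and $\rho_n$ has mass $m_n$. We call $\rho_n/m_n$ the law of $X_n$ given $N>n$.

\begin{remark}\label{commute}
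An index which commutes with all the summands is independent of them. It is enough to see that the algebra generated by $\{a_j\}$ has trivial center, since the conditional expectations of the spectral projections of the index are central. Let $z$ be central and self-adjoint, and let $z_n$ be its conditional expectation given $a_1,\dots,a_n$. Take a bounded real $g$ with $\int g\,d\mu=0$ and $\int g^2d\mu=1$. By freeness,
\[
2\|z_n-\varphi(z)\|_2^2=\|[z_n,g(a_{n+1})]\|_2^2\le4\|g\|_\infty^2\|z-z_n\|_2^2\to0 .
\]
So $z$ is a scalar.
\end{remark}

Let $q$ be a projection of trace $m>0$, and let $X=qXq$ be a variable with spectral measure $\rho$ (of mass $m$) in $q\mathcal Aq$. Let $a$ have law $\mu$ and be free from $\{q,X\}$. Write $T\rho$ for the spectral measure of $X+qaq$ in $q\mathcal Aq$, and set $T0=0$.

By \cite[Applications 1.11 and 1.13]{NS}, in $(q\mathcal Aq,\varphi/m)$ the variable $qaq$ is free from $X$ and has $R$-transform $R_\mu(mw)$. This extends from bounded to general variables by truncation and (\ref{rank}). So $T\rho$ depends only on $\rho$ and $\mu$. Additivity of the $R$-transform gives
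\begin{equation}\label{subord}
G_{T\rho}(z)=G_\rho\big(z-R_\mu(G_{T\rho}(z))\big)
\end{equation}
whenever $\im z\ge|\re z|$ and $|z|$ is large. The measures $\rho_n$ obey the recursion
\begin{equation}\label{recursion}
\tau_n:=T\rho_{n-1},\qquad \rho_n=\tau_n|_{(0,\infty)} .
\end{equation}

\begin{lemma}\label{increment}
If $\rho$ has mass $m\le\epsilon$, then for $f\in\mathcal D$ and $\lambda>0$,
\[
\Big|\int f(y/\lambda)\,(T\rho-\rho)(dy)\Big|\le C\|f\|_*\,\Pi(\lambda/\epsilon).
\]
\end{lemma}
\begin{proof}
We may take $f$ real. Put $r=\lambda/\epsilon$. The left side is at most $2\epsilon\|f\|_*$, so we may assume that $\Pi(r)\le\epsilon$. By (\ref{rank}), replacing $a$ by $a'=a\I_{[-r,r]}(a)$ costs at most $\|f'\|_1\mu\{|y|>r\}$. Let $E=qa'q/\lambda$. By freeness,
\begin{gather*}
|\varphi(f'(X/\lambda)E)|\le\|f'\|_\infty\frac{m|\varphi(a')|}\lambda\le\|f'\|_\infty\frac{|\varphi(a')|}r,\\
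\varphi(E^2)=\frac{m^2\varphi(a'^2)+(m-m^2)\varphi(a')^2}{\lambda^2}\le\frac{\varphi(a'^2)}{r^2}+\frac1\epsilon\Big(\frac{\varphi(a')}r\Big)^2 .
\end{gather*}
Now use (\ref{taylor}), (\ref{pruitt}) and $\Pi(r)\le\epsilon$.
\end{proof}

\begin{lemma}\label{poly}
There is $A_0<\infty$ such that $m_n\ge cn^{-A_0}$ for all $n\ge1$.
\end{lemma}
\begin{proof}
We first show that the recursion is monotone. Let $\tilde\rho,\rho$ be sub-probability measures on $(0,\infty)$ with $\tilde\rho(y,\infty)\le\rho(y,\infty)$ for all $y\ge0$. Realize them by decreasing quantile functions on $(0,1)$, free from $a$. Then $\tilde q\le q$ and $\tilde X\le\tilde qX\tilde q$. So $\tilde Y=\tilde X+\tilde qa\tilde q$ and $Y=X+qaq$ satisfy $\tilde Y\le\tilde qY\tilde q$. For $y\ge0$, the subprojections $\I_{(y,\infty)}(\tilde Y)$ and $q\I_{(-\infty,y]}(Y)$ of $q$ therefore have zero intersection. Their traces add up to at most $\varphi(q)$, which says that $T\tilde\rho(y,\infty)\le T\rho(y,\infty)$.

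Now let $\lambda>0$ and $0<\epsilon\le\mu(\lambda,\infty)$. Then $\rho_1$ dominates $\epsilon\delta_\lambda$. Run the recursion from $\epsilon\delta_\lambda$, and apply Lemma \ref{increment} at each step with a fixed $f\in C_c^\infty(0,\infty)$ such that $0\le f\le1=f(1)$. This gives
\[
m_n\ge\epsilon-Cn\,\Pi(\lambda/\epsilon).
\]
Take $\epsilon=n^{-A_0}$. If $\alpha>1$, let $A_0>1/(\alpha-1)$ and fix $\lambda$ with $\mu(\lambda,\infty)>0$, which is possible as $p>0$. If $\alpha\le1$, let $A_0>1/\alpha$ and define $\lambda$ by $c_0\Pi(\lambda)=\epsilon$, which is allowed by (\ref{righttail}). In both cases Potter's bounds give $n\Pi(\lambda/\epsilon)=o(\epsilon)$. This proves the bound for large $n$, and $m_n$ is non-increasing.
\end{proof}

\section{Tail of the index and the conditioned sum}\label{main}
Put
\begin{equation}\label{exponents}
\theta=\frac{1-p}{p+\beta},\qquad \chi=\frac\theta\beta,\qquad\text{so that}\quad\alpha(\theta+\chi)=1+\theta .
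\end{equation}
Let $\mathcal U$ be the set of non-negative $u\in L^1(\R)\cap L^\infty(\R)$ which vanish on $(-\infty,0)$. For $u\in\mathcal U$, define its tail and its \emph{flux} by
\[
U(y)=\int_y^\infty u(s)\,ds,\qquad J[u](y)=\frac1{\pi\alpha}\im\big(e^{i\pi\alpha p}G_u(y)^\alpha\big),
\]
where $\arg G_u\in[-\pi,0]$. For $\alpha=2$, $J[u]=u\re G_u$.

The first theorem is the free counterpart of Theorem \ref{classical}(ii).

\begin{theorem}\label{thmA}
Let $\{a_j\}$ be free identically distributed variables which satisfy Condition S, and let $x\ge0$. Put $\ell_n=m_nB(n/m_n)$.

\noindent(i) The sequence $m_n=\varphi\{N>n\}$ is regularly varying of index $-\theta$.

\noindent(ii) The law of $X_n/\ell_n$ given $N>n$ converges weakly to a probability measure $\nu_{\alpha,p}$ which depends only on $(\alpha,p)$. Its density is the unique probability density $u\in\mathcal U$ with finite moment of order $\beta$ such that
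\begin{equation}\label{profile}
\chi\,y\,u(y)-\theta\,U(y)=J[u](y)\quad\text{for a.e. }y>0 .
\end{equation}

\noindent(iii) The sequence $h_n:=\varphi(X_n^\beta)$ is slowly varying, and $h_n\sim m_n\ell_n^\beta\int y^\beta\,d\nu_{\alpha,p}$.
\end{theorem}

Part (i) has the following immediate consequences.

\begin{corollary}
Suppose that Condition S holds.

\noindent(i) If $\mu$ is symmetric, then $\varphi\{N>n\}$ is regularly varying of index $-1/(1+\alpha)$. In particular, no distribution-free formula such as Theorem \ref{classical}(i) holds for free summands.

\noindent(ii) If $\alpha<1$ and $p<(1-\alpha)/(2-\alpha)$, then $\theta>1$ and $\varphi(N)<\infty$. The classical index for the same $\mu$ has infinite mean.
\end{corollary}

The second theorem is the free counterpart of Theorem \ref{classical}(iii).

\begin{theorem}\label{thmB}
(i) The law $\nu=\nu_{2,1/2}$ is the unique probability measure on $[0,\infty)$ whose Cauchy transform satisfies
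\begin{equation}\label{ode}
(3G(z)-z)\,G'(z)=2G(z)-1/z .
\end{equation}
It has compact support. Its mean $b$ satisfies $1.50<b<1.53$, and its moments are given by $b_0=1$, $b_1=b$ and
\begin{equation}\label{moments}
b_k=\frac{3k}{2(k-1)}\sum_{j=0}^{k-2}b_jb_{k-2-j},\qquad k\ge2 .
\end{equation}

\noindent(ii) Let $\{a_j\}$ be free and identically distributed with mean $0$ and variance $\sigma^2\in(0,\infty)$, and let $x\ge0$. Then $m_n$ is regularly varying of index $-1/3$, and the law of $X_n/(\sigma\sqrt{nm_n})$ given $N>n$ converges weakly to $\nu$.

\noindent(iii) If in addition $\int y^2\log^3(2+|y|)\,d\mu<\infty$, then $-\infty<\varphi(\mathcal S_N)<0$ and
\[
\varphi\{N>n\}\sim\Big(\frac{|\varphi(\mathcal S_N)|}{\sigma b}\Big)^{2/3}n^{-1/3}.
\]
\end{theorem}

\begin{remark}
We do not know a closed form for $b$, or whether the logarithmic factor in (iii) can be dropped.
\end{remark}

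\section{Proof of Theorem \ref{thmA}}\label{proofA}
We first explain the exponent informally when $\sigma=1$. Compression to a subspace of trace $m$ reduces the variance of a summand to $m$. So the surviving sum has size about $\sqrt{nm_n}$. Its unnormalized mean $m_n\sqrt{nm_n}$ should be nearly constant, which gives $m_n\approx n^{-1/3}$.

The proof has three parts. We study the limit equation, show that the rescaled sums converge to its solutions along subsequences, and deduce that $h_n$ is slowly varying. The theorem then follows by a compactness argument.
\vskip5pt

\noindent\textbf{The limit equation.}
A \emph{solution} on an open interval $I$ is a family $(u_t)_{t\in I}$ in $\mathcal U$, with $\|u_t\|_1+\|u_t\|_\infty$ locally bounded, such that for every $f\in C_c^\infty(0,\infty)$ the function $t\mapsto\int fu_t$ is locally Lipschitz and
\begin{equation}\label{pde}
\frac d{dt}\int fu_t\,dy=\int f'J[u_t]\,dy\quad\text{for a.e. }t .
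\end{equation}
No boundary condition is imposed at $0$. Write
\[
d\varpi=\beta y^{\beta-1}dy\ \text{ on }(0,\infty),\qquad \|F\|=\int|F|\,d\varpi .
\]
Thus $\|U\|=\int y^\beta u\,dy$.

\begin{lemma}\label{flux}
For $u\in\mathcal U$, the norm $\|J[u]\|$ is bounded in terms of $\|u\|_1+\|u\|_\infty$, and $\int J[u]\,d\varpi=0$.
\end{lemma}
\begin{proof}
The function $G_u^\alpha$ lies in $\mathcal H^r$ for every $r\in(1/\alpha,\infty)$, with norm bounded in terms of $\|u\|_1+\|u\|_\infty$. If $\beta=1$, then $\alpha>1$, and we take $r=1$. If $\beta<1$, take $r$ with $\beta<1/r<\min(\alpha,1)$. In both cases $(z+i\delta)^{\beta-1}\in\mathcal H^{r'}$ for $\delta>0$, where $r'$ is the conjugate exponent.

H\"older's inequality, with this $r$ on $|y|>1$ and with a large exponent on $|y|\le1$, bounds $\int_\R|G_u|^\alpha|y|^{\beta-1}dy$. This proves the first claim. The function $G_u(z)^\alpha(z+i\delta)^{\beta-1}$ is in $\mathcal H^1$, so its integral vanishes. Letting $\delta\downarrow0$, by dominated convergence,
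\[
\int_\R e^{i\pi\alpha p}G_u(y)^\alpha(y+i0)^{\beta-1}dy=0 .
\]
For $y<0$, $G_u(y)$ is real and non-positive. The argument of the integrand there is $\pi(\alpha p-\alpha+\beta-1)=-\pi$, so the integrand is real. Taking imaginary parts proves the second claim.
\end{proof}

\begin{lemma}\label{contraction}
Let $(u_t)$ and $(\tilde u_t)$ be solutions on $I$ with $\|U_t\|=\|\tilde U_t\|=1$ for all $t$. Then $\|U_t-\tilde U_t\|$ is non-increasing, and it is strictly decreasing as long as it is positive.
\end{lemma}
\begin{proof}
By (\ref{pde}), $U_t-U_s-\int_s^tJ[u_r]\,dr$ is a.e.\ constant on $(0,\infty)$. The constant is $0$, since $U_t-U_s$ and the integral both lie in $L^1(\varpi)$, and $\varpi$ is infinite. As the norms are equal, $\|U_t-\tilde U_t\|=2\|(U_t-\tilde U_t)^+\|$. The chain rule and Fubini's theorem now give
\[
\|U_t-\tilde U_t\|-\|U_s-\tilde U_s\|=2\int_s^t\int_{\{U_r>\tilde U_r\}}(J[u_r]-J[\tilde u_r])\,d\varpi\,dr .
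\]
Fix $r$, drop it from the notation, and suppose that $U\ne\tilde U$. It suffices to show that the inner integral is negative.

Let $O=\{y>0:U(y)>\tilde U(y)\}$. The function $\max(U,\tilde U)$ is the tail of $v=u\I_O+\tilde u\I_{O^c}\in\mathcal U$. Lemma \ref{flux}, applied to $\tilde u$ and to $v$, gives
\begin{equation}\label{kato}
\int_O(J[u]-J[\tilde u])\,d\varpi=\int_O(J[u]-J[v])\,d\varpi+\int_{O^c}(J[\tilde u]-J[v])\,d\varpi .
\end{equation}
The function $g=\max(U,\tilde U)-U$ is non-negative, bounded and Lipschitz on $\R$, and $v-u=-g'$. At almost every zero $y$ of $g$ we have $g'(y)=0$. There $\im G_v(y)=\im G_u(y)$, and integration by parts gives
\[
\re G_v(y)-\re G_u(y)=\lim_{\delta\downarrow0}\Big[\int_{|s-y|>\delta}\frac{g(s)\,ds}{(y-s)^2}-\frac{g(y-\delta)+g(y+\delta)}\delta\Big]=\int\frac{g(s)\,ds}{(y-s)^2}.
\]
The derivative of $(\pi\alpha)^{-1}\im(e^{i\pi\alpha p}w^\alpha)$ with respect to $\re w$ is $-\pi^{-1}\im R(w)$. By (\ref{elliptic}), this function is strictly increasing in $\re w$ when $\im w<0$. By continuity it is non-decreasing when $\im w=0$. Hence $J[u]\le J[v]$ a.e.\ on $O$. In the same way, $J[\tilde u]\le J[v]$ a.e.\ on $(0,\infty)\setminus O$.

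Since $\|U\|=\|\tilde U\|$, we have $O\ne\emptyset$ and $g\not\equiv0$. So $J[u]<J[v]$ a.e.\ on $O\cap\{u>0\}$. This set has positive measure. Indeed, let $y\in O$, and let $y'\le\infty$ be the right end of its component. Then $U(y)>\tilde U(y)\ge\tilde U(y')=U(y')$. So (\ref{kato}) is negative.
\end{proof}

\noindent\textbf{The scaling limit.}
Given a unit of time $n$ and a unit of mass $\epsilon\in(0,1]$, put
\[
L=\epsilon B(n/\epsilon),\qquad \hat\rho_k(\cdot)=\epsilon^{-1}\rho_k(L\,\cdot),\qquad\hat\tau_k(\cdot)=\epsilon^{-1}\tau_k(L\,\cdot).
\]
Suppose that $m_{k-1}\le M\epsilon$, and let $0<\alpha'<\alpha$. Since $\Pi(L/\epsilon)=\epsilon/n$, Lemma \ref{increment} and Potter's bounds give
\begin{equation}\label{scaledinc}
\Big|\int f(y/\lambda)\,(\hat\tau_k-\hat\rho_{k-1})(dy)\Big|\le\frac{C_{M,\alpha'}\|f\|_*}{n\lambda^{\alpha'}},\qquad f\in\mathcal D,\ \lambda\ge1 .
\end{equation}
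If $f$ is supported in $(0,\infty)$, we may replace $\hat\tau_k$ by $\hat\rho_k$.

\begin{proposition}\label{limit}
Let $\epsilon=\epsilon(n)\in(0,1]$ and $t_0\ge0$. Suppose that $m_{\fl{nt}}=O(\epsilon)$ for each $t>t_0$. Then every sequence $n\to\infty$ has a subsequence for which there is a solution $(u_t)$ on $(t_0,\infty)$ with
\[
\hat\rho_{k_n}\to u_t(y)\,dy\ \text{ vaguely on }\R\quad\text{whenever } k_n/n\to t>t_0 .
\]
If $t_0<s<t$ and $m_{\fl{ns}}\le M\epsilon$ for all large $n$, then $\|u_t\|_\infty\le C_{\alpha,p}(M/(t-s))^{1/\alpha}$.
\end{proposition}
\begin{proof}
\emph{Step 1: the one-step identity.} Fix $M,\delta,d>0$. We claim that for all large $n$,
\begin{equation}\label{onestep}
G_{\hat\tau_k}(z)=G_{\hat\rho_{k-1}}\Big(z-\frac1nR_{n/\epsilon}(G_{\hat\tau_k}(z))\Big)
\end{equation}
for every $k$ and $z$ such that $m_{k-1}\le M\epsilon$, $\im z\ge\delta$ and $-\im G_{\hat\tau_k}(z)\ge d$.

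Write $G=G_{\hat\tau_k}$, and let $\zeta$ move up the vertical ray from $z$. The product $-\im\zeta\cdot\im G(\zeta)$ is non-decreasing along the ray. So
\[
d\delta/\im\zeta\le-\im G(\zeta)\le|G(\zeta)|\le M/\im\zeta ,
\]
and $G(\zeta)\in\Delta(d\delta/M,M/\delta)$. By (\ref{sector}), $|R_{n/\epsilon}(G(\zeta))|\le C\im\zeta$, with $C$ independent of $n,k,z$. For large $n$, therefore, $\zeta-n^{-1}R_{n/\epsilon}(G(\zeta))\in\C^+$ on the whole ray, and both sides of (\ref{onestep}) are analytic near it. They agree high up on the ray, where (\ref{onestep}) is (\ref{subord}) rescaled. The claim follows.

\emph{Step 2: the density bound.} Let $s,t,M$ be as in the statement, let $k_n/n\to t$, and fix $z\in\C^+$ and $d>0$. Suppose that $-\im G_{\hat\rho_{k_n}}(z)\ge d$ for infinitely many $n$. For a large such $n$, start from $z_{k_n}=z$ and define, for $k=k_n,\dots,\fl{ns}+1$,
\[
w_k=G_{\hat\tau_k}(z_k),\qquad z_{k-1}=z_k-n^{-1}R_{n/\epsilon}(w_k).
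\]
Put $v_k=\im z_k$. We check by downward induction that $v_k\ge\im z$ and $-\im G_{\hat\rho_k}(z_k)\ge d$. If this holds at $k$, then $-\im w_k\ge d$ because $\hat\tau_k\ge\hat\rho_k$. Also $|w_k|\le M/v_k$. So $w_k$ lies in a fixed compact subset of $\C^-$. By (\ref{elliptic}) and (\ref{Rconv}),
\[
\frac cn\,d^{\alpha-\kappa}(v_k/M)^{1-\kappa}\le v_{k-1}-v_k\le v_k ,
\]
with $c$ depending only on $(\alpha,p)$. By Step 1, $G_{\hat\rho_{k-1}}(z_{k-1})=w_k$. This completes the induction.

The last display gives $v_{k-1}^\kappa-v_k^\kappa\ge cn^{-1}d^{\alpha-\kappa}M^{\kappa-1}$. On the other hand $v_k\le M/d$ for all $k$, since $d\le|G_{\hat\rho_k}(z_k)|\le M/v_k$. Summing over $k$,
\[
(M/d)^\kappa\ge c(t-s)d^{\alpha-\kappa}M^{\kappa-1},\quad\text{that is,}\quad d^\alpha\le\frac M{c(t-s)} .
\]
As $z$ was arbitrary, Stieltjes inversion shows that every vague limit point of $\hat\rho_{k_n}$ on $\R$ has a density with the stated bound.

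\emph{Step 3: compactness.} By (\ref{scaledinc}) and the Arzel\`a--Ascoli argument, there is a subsequence along which $\int f\,d\hat\rho_{\fl{nt}}$ converges locally uniformly in $t>t_0$, for every $f\in C_c^\infty(0,\infty)$. The limits are locally Lipschitz in $t$. By Step 2 no limit point has an atom at $0$. So we have vague convergence on $\R$ to densities $u_t\in\mathcal U$, with locally bounded norms.

\emph{Step 4: the equation.} For $k=\fl{nt}+1$, put $\Lambda_{n,t}(f)=n\int f\,d(\hat\tau_k-\hat\rho_{k-1})$. By (\ref{scaledinc}), these functionals are bounded on $\mathcal D$, uniformly in $n$ and locally uniformly in $t$.

Fix $t$ with $u_t\ne0$, and put $G=G_{u_t}$ and $f_z(y)=(z-y)^{-1}$. Both $G_{\hat\rho_{k-1}}$ and $G_{\hat\tau_k}$ converge to $G$ locally uniformly on $\C^+$, and $G$ takes values in $\C^-$. So (\ref{onestep}) and (\ref{Rconv}) give
\[
\Lambda_{n,t}(f_z)\to-R(G(z))G'(z)=\int f_z'\,J[u_t]\,dy .
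\]
For the equality, note that $-\alpha^{-1}e^{i\pi\alpha p}G^\alpha$ is the Cauchy transform of $J[u_t]$, and that its derivative is $R(G)G'$.

Taking imaginary parts, $\Lambda_{n,t}(f)\to\int f'J[u_t]$ whenever $f$ is a translate of a Poisson kernel $P_\delta$. The limit functional is bounded on $\mathcal D$, because $J[u_t]\in L^r$ for large $r$. If $f\in C_c^\infty$, then $f*P_\delta\to f$ in $\mathcal D$ as $\delta\downarrow0$, and $f*P_\delta$ is a limit in $\mathcal D$ of linear combinations of translates of $P_\delta$. So the convergence holds for all $f\in C_c^\infty$.

For $f\in C_c^\infty(0,\infty)$ we have
\[
\int f\,d(\hat\rho_{\fl{nt}}-\hat\rho_{\fl{ns}})=\int_s^t\Lambda_{n,r}(f)\,dr+O(1/n).
\]
Bounded convergence gives (\ref{pde}) on the open set $\{t:u_t\ne0\}$. On its complement the Lipschitz function $\int fu_t$ vanishes, so its derivative vanishes a.e.\ there. As $J[0]=0$, (\ref{pde}) holds there too.
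\end{proof}

\noindent\textbf{Slow variation.}
Fix a smooth non-decreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For $0<\gamma<\alpha$ and $A>0$, let $f_{\gamma,A}(y)=y^\gamma\psi(y/A)$. Then
\[
f_{\gamma,A}(y)=\sum_{j\ge0}(2^jA)^\gamma g\Big(\frac y{2^jA}\Big),\qquad g(y)=y^\gamma(\psi(y)-\psi(y/2))\ge0 .
\]
Apply (\ref{scaledinc}) to each term, with $\alpha'=(\alpha+\gamma)/2$. By induction on $k$, every $\rho_k$ has a finite moment of order $\gamma$. Moreover, if $m_{k-1}\le M\epsilon$ and $A\ge1$,
\begin{equation}\label{far}
\Big|\int f_{\gamma,A}\,d(\hat\rho_k-\hat\rho_{k-1})\Big|\le C_{M,\gamma}\,n^{-1}A^{-(\alpha-\gamma)/2}.
\end{equation}
In particular $0<h_n<\infty$ for $n\ge1$.

\begin{proposition}\label{slow}
The sequence $h_n$ is slowly varying, and $\omega_n:=m_n\ell_n^\beta$ satisfies $\omega_n\le Ch_n$.
\end{proposition}
\begin{proof}
We use Proposition \ref{limit} with $\epsilon=m_n$ and $t_0=1$. Then $\hat\rho_k$ has mass at most $1$ for $k\ge n$, and $h_k=\omega_n\int y^\beta d\hat\rho_k$.

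We first show that
\begin{equation}\label{almost}
\max_{2n\le k\le4n}|h_k-h_{2n}|=o(\omega_n).
\end{equation}
Let $k_n$ attain the maximum. It suffices to consider a subsequence as in Proposition \ref{limit} along which $k_n/n\to t\in[2,4]$. For $A>1$, write
\[
y^\beta=(y^\beta-f_{\beta,1/A})+g_A+f_{\beta,A},\qquad g_A=f_{\beta,1/A}-f_{\beta,A}\in C_c^\infty(0,\infty).
\]
The first term lies between $0$ and $(2/A)^\beta$. Using (\ref{pde}) for the second term and (\ref{far}) for the third,
\[
\limsup\frac{|h_{k_n}-h_{2n}|}{\omega_n}\le(2/A)^\beta+\Big|\int_2^t\!\!\int g_A'J[u_r]\,dy\,dr\Big|+CA^{-(\alpha-\beta)/2}.
\]
Here $|g_A'(y)|\le Cy^{\beta-1}$ uniformly in $A$, and $g_A'(y)\to\beta y^{\beta-1}$ as $A\to\infty$. By Lemma \ref{flux} and dominated convergence, the right side tends to $0$. This proves (\ref{almost}).

Next, the density bound in Proposition \ref{limit} gives $\limsup\hat\rho_{2n}[0,y]\le Cy$ for every $y>0$. So for each $\eta>0$ there is $c_\eta>0$ such that, for large $n$,
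\begin{equation}\label{good}
m_{2n}\ge\eta m_n\quad\text{implies}\quad h_{2n}\ge c_\eta\omega_n .
\end{equation}
Also $\omega_k=m_k^{1+\beta}B(k/m_k)^\beta$. Potter's bound for $B$ with exponent $1/\beta>1/\alpha$ gives
\begin{equation}\label{bad}
\omega_k\le C(m_k/m_n)^\beta\omega_n,\qquad n\le k\le2n .
\end{equation}
Choose $\eta$ with $C\eta^\beta\le1/4$, and consider the cases $m_{2n}<\eta m_n$ and $m_{2n}\ge\eta m_n$. We obtain a constant $C_1$ such that
\begin{equation}\label{dichotomy}
\omega_{2n}\le\tfrac14\omega_n+C_1h_{2n}\quad\text{for large }n .
\end{equation}

Let $r_j=\omega_{2^j}/h_{2^{j+1}}$. By Lemma \ref{poly}, $m_{2^{j+1}}\ge2^{-A_0-1}m_{2^j}$ for infinitely many $j$. By (\ref{good}), there is $K\ge4C_1$ with $r_j\le K$ for infinitely many $j$. If $j$ is large and $r_j\le K$, then (\ref{almost}) gives $h_{2^{j+2}}\ge h_{2^{j+1}}/2$. Then (\ref{dichotomy}) gives $r_{j+1}\le2(K/4+C_1)\le K$. Hence $r_j\le K$ for all large $j$.

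Now (\ref{almost}) shows that $h_k/h_{2^j}\to1$ uniformly for $2^j\le k\le2^{j+1}$. So $h_n$ is slowly varying. For such $k$, (\ref{bad}) gives $\omega_k\le C\omega_{2^j}\le CKh_{2^{j+1}}\le Ch_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmA}}]
\emph{Step 1: normalization.} The function $W(t)=t^{1+\beta}B(t)^{-\beta}$ is regularly varying of index $p+\beta$. Using its asymptotic inverse, choose a regularly varying sequence $t_n$ with $W(t_n)\sim n^{1+\beta}/h_n$. Its index is $(1+\beta)/(p+\beta)=1+\theta$. Put $\epsilon_n=n/t_n$ and $L_n=\epsilon_nB(t_n)$. These sequences are regularly varying of indices $-\theta$ and $\chi$, and
\begin{equation}\label{normal}
\epsilon_nL_n^\beta=n^{1+\beta}/W(t_n)\sim h_n .
\end{equation}
Since $n^{1+\beta}/W(n/m_n)=\omega_n\le Ch_n$, we have $W(n/m_n)\ge cW(t_n)$. Hence $m_n\le C\epsilon_n$. From now on we rescale with $\epsilon=\epsilon_n$, and Proposition \ref{limit} applies with $t_0=0$.

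\emph{Step 2: tightness.} Fix $\gamma\in(\beta,\alpha)$. By (\ref{far}) with $A=1$, and since $0\le y^\gamma-f_{\gamma,1}\le2^\gamma$,
\[
\varphi(X_k^\gamma)\le\varphi(X_n^\gamma)+C\epsilon_nL_n^\gamma,\qquad n\le k\le2n .
\]
The sequence $\epsilon_nL_n^\gamma$ is regularly varying of index $(\gamma-\beta)\chi>0$. Summing over dyadic blocks gives $\varphi(X_n^\gamma)\le C\epsilon_nL_n^\gamma$. Therefore, for each $t>0$ and large $n$,
\begin{equation}\label{dominate}
F_{n,t}(y):=\hat\rho_{\fl{nt}}(y,\infty)\le C_t\min(1,y^{-\gamma}).
\end{equation}
The right side is in $L^1(\varpi)$. By Helly's theorem, $(F_{n,1})$ is relatively compact in $L^1(\varpi)$. Its set $\mathcal K$ of limit points is non-empty and compact.

\emph{Step 3: there is only one limit point.} Take a subsequence along which $F_{n,1}$ converges to a given element of $\mathcal K$, and refine it as in Proposition \ref{limit}. By (\ref{dominate}), the measures converge weakly, and $F_{n,t}\to U_t$ in $L^1(\varpi)$ for each $t>0$. By (\ref{normal}),
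\[
\|U_t\|=\lim h_{\fl{nt}}/h_n=1 .
\]
With $n'=\fl{nt}$, we have $F_{n',1}(y)=(\epsilon_n/\epsilon_{n'})F_{n,t}(yL_{n'}/L_n)$. Hence
\begin{equation}\label{invariant}
t^\theta U_t(t^\chi\,\cdot)\in\mathcal K\quad\text{for all }t>0 .
\end{equation}
The map $F\mapsto t^\theta F(t^\chi\,\cdot)$ is an isometry of $L^1(\varpi)$, as $\theta=\beta\chi$.

Suppose that $\mathcal K$ has diameter $D>0$. Choose two solutions as above with $\|U_1-\tilde U_1\|=D$. Lemma \ref{contraction} gives $\|U_{1/2}-\tilde U_{1/2}\|>D$, which contradicts (\ref{invariant}). So $\mathcal K$ consists of one function $U$, the tail of some $u\in\mathcal U$. The same argument applies to the union of the sets $\mathcal K$ for two choices of $(\mu,B,x)$ with the same $(\alpha,p)$. So $u$ depends only on $(\alpha,p)$.

\emph{Step 4: conclusion.} We have shown that $\hat\rho_n\to u\,dy$ weakly. Thus $m_n/\epsilon_n\to c_*:=\|u\|_1>0$, which proves (i). It follows that $\ell_n/L_n\to c_*^{1-1/\alpha}$. For $\lambda>0$, put
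\[
u^{[\lambda]}(y)=\lambda^{1/\alpha}u(\lambda^{1/\alpha-1}y).
\]
This operation multiplies the mass by $\lambda$ and the moment of order $\beta$ by $\lambda^{p+\beta}$, and it preserves (\ref{profile}). The law of $X_n/\ell_n$ given $N>n$ converges to $\nu_{\alpha,p}:=u^{[1/c_*]}dy$. By (\ref{dominate}), its moment of order $\beta$ also converges. Together with Proposition \ref{slow}, this proves (iii).

It remains to characterize the limit. For any $u\in\mathcal U$, consider the family with tails $U_t(y)=t^{-\theta}U(t^{-\chi}y)$. Put $\xi=t^{-\chi}y$. By (\ref{exponents}),
\[
\partial_tU_t(y)=t^{-1-\theta}\big(\chi\xi u(\xi)-\theta U(\xi)\big),\qquad J[u_t](y)=t^{-1-\theta}J[u](\xi).
\]
So this family is a solution if and only if $u$ satisfies (\ref{profile}). By (\ref{invariant}), our limit solution has this form. Hence the density of $\nu_{\alpha,p}$ satisfies (\ref{profile}).

Conversely, let $v,\tilde v$ be two probability densities as in (ii). Choose $\lambda,\tilde\lambda$ so that $v^{[\lambda]}$ and $\tilde v^{[\tilde\lambda]}$ have moment of order $\beta$ equal to $1$. The solutions which they generate are at constant distance, so they coincide by Lemma \ref{contraction}. Comparing masses gives $\lambda=\tilde\lambda$, and so $v=\tilde v$.
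\end{proof}

\section{Proof of Theorem \ref{thmB}}\label{proofB}
Here $\alpha=2$, $p=1/2$, $\beta=1$ and $\theta=\chi=1/3$.

\begin{proof}[\textbf{Proof of Theorem \ref{thmB}(i)}]
Let $u$ be the density of $\nu$ and let $G=G_u$. Equation (\ref{profile}) reads $yu-U=3J[u]$ on $(0,\infty)$. The flux vanishes on $(-\infty,0)$ and has Cauchy transform $G^2/2$. Taking Cauchy transforms,
\begin{equation}\label{integrated}
zG(z)-1+\int\log(1-y/z)\,\nu(dy)=\tfrac32G(z)^2 .
\end{equation}
Differentiation gives (\ref{ode}).

Put $s=1/z$ and write $G=s+s^2g(s)$, so that $g(s)=\int y(1-sy)^{-1}d\nu$. Then $g(s)\to b$ as $s\uparrow0$, and (\ref{ode}) becomes
\[
g'=\frac{3(1+sg)(1+2sg)}{1-3s^2(1+sg)} .
\]
The right side is analytic near $(s,g)=(0,b)$. So for small $s<0$, $g$ agrees with the analytic solution with $g(0)=b$, which is real for real $s$. Thus $G$ extends analytically to a neighbourhood of $\infty$ and is real on the real axis there. By Stieltjes inversion, $\nu$ has compact support. Comparing the coefficients of $z^{-k}$ in (\ref{integrated}) gives (\ref{moments}).

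In particular $b_2=3$, $b_3=9b/2$, $b_4=12+2b^2$ and $b_5=225b/8$. Since $\nu$ is carried by $[0,\infty)$, the Hankel determinants
\begin{align*}
\det(b_{i+j})_{i,j=0}^2&=\tfrac14(36+3b^2-8b^4),\\
\det(b_{i+j+1})_{i,j=0}^2&=\tfrac b{16}(663b^2-64b^4-1170)
\end{align*}
are non-negative. The first gives $b<1.53$. Since $b>0$, the second gives $b>1.50$.

For uniqueness, let $G$ be the Cauchy transform of any probability measure on $[0,\infty)$, and suppose that (\ref{ode}) holds. The function $V=3G-z$ is real analytic on $(-\infty,0)$, has $V'<0$, and satisfies
\[
V(V'-1)=2z-3/z .
\]
It is positive near $-\infty$ and negative near $0$. Its zero must be $z_0=-\sqrt{3/2}$. Write $V=\sum_{k\ge1}v_k(z-z_0)^k$. The equation gives $v_1^2-v_1=4$, so $v_1=(1-\sqrt{17})/2$. For $k\ge2$, it expresses $((k+1)v_1-1)v_k$ in terms of $v_1,\dots,v_{k-1}$. As $v_1<0$, all the coefficients are determined, and hence so is $G$.
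\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmB}(ii) and (iii)}]
By the free central limit theorem \cite{Pata}, Condition S holds with $B(t)=\sigma\sqrt t$. Then $\ell_n=\sigma\sqrt{nm_n}$, and (ii) follows from Theorem \ref{thmA}. That theorem also gives
\begin{equation}\label{hm}
h_n=\varphi(X_n)\sim\sigma b\,n^{1/2}m_n^{3/2}.
\end{equation}
The negative part of $Y_k$ is $Y_k^-=-e_k(x+\mathcal S_k)e_k$. Since $\varphi(Y_k)=\varphi(X_{k-1})$, we get $h_k-h_{k-1}=\varphi(Y_k^-)$. Also $x+\mathcal S_N=-\sum_kY_k^-$. So $h_n$ increases to $-\varphi(\mathcal S_N)\in(0,\infty]$. In view of (\ref{hm}), it remains to show that $h_n$ is bounded.

Let $n\ge2$, $n<k\le2n$ and $r=n^{1/6}$. Write $a_k=a_k'+a_k''$, where $a_k'$ is $a_k\I_{[-r,r]}(a_k)$ minus its mean. Then $\|a_k'\|_\infty\le2r$, $\varphi(a_k'')=0$ and $\|a_k''\|_2\le C(\log n)^{-3/2}$. By freeness, $\|q_{k-1}a_k''q_{k-1}\|_2=m_{k-1}\|a_k''\|_2$. Since $X_{k-1}\ge0$,
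\[
\varphi(Y_k^-)=-\varphi(e_kY_k)\le-\varphi(e_kq_{k-1}a_kq_{k-1})\le2r\varphi(e_k)+C\varphi(e_k)^{1/2}m_n(\log n)^{-3/2}.
\]
Sum over $k$, using $\sum_{k>n}\varphi(e_k)=m_n$ and the Cauchy--Schwarz inequality. With (\ref{hm}) and $h_n\ge h_1>0$, we obtain
\[
h_{2n}-h_n\le2n^{1/6}m_n+Cn^{1/2}m_n^{3/2}(\log n)^{-3/2}\le Ch_n\big(n^{-1/6}+(\log n)^{-3/2}\big).
\]
The last factor is summable along $n=2^j$. So $h_n$ is bounded.
\end{proof}

\section{Some examples}\label{examples}
In all the examples $x=0$.

\begin{example}
Let $\mu$ be the standard Cauchy law. Then $R_\mu=-i$, and (\ref{subord}) says that $T\rho$ is the classical convolution $\rho*\mu$. So (\ref{recursion}) is the recursion of the classical killed walk, and $\varphi\{N>n\}=\binom{2n}n4^{-n}$. This agrees with $\theta=1/(1+\alpha)$ at $\alpha=1$.
\end{example}

\begin{example}
Let $A_1,A_2,\dots$ be independent $d\times d$ GUE matrices, normalized to have the standard semi-circle limit. Define projections $Q_n$ from them by (\ref{defq}). Given the past, $Q_{n-1}A_nQ_{n-1}$ is a GUE matrix on the range of $Q_{n-1}$. A free convolution with a semi-circle law has no atoms \cite{Bia}. So asymptotic freeness \cite{Voi} and induction on $n$ show that $d^{-1}\operatorname{rank}Q_n\to m_n$ in probability as $d\to\infty$, where $\mu$ is the semi-circle law. By Theorem \ref{thmB}, this limiting proportion of surviving dimensions is asymptotic to a positive constant times $n^{-1/3}$.
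\end{example}

\begin{example}
Half independent summands, which are also treated in \cite{BoV}, can have the classical exponent. Let $\{\xi_j\}$ be iid standard complex Gaussian variables, and consider the half independent variables (see \cite{BCS})
\[
a_j=\begin{pmatrix}0&\xi_j\\ \bar\xi_j&0\end{pmatrix},\qquad\varphi=\tfrac12\mathbb E\operatorname{Tr}.
\]
Then $q_1$ has rank one, and $q_1a_jq_1=g_jq_1$ with $g_j=\re(\bar\xi_1\xi_j)/|\xi_1|$. The variables $g_2,g_3,\dots$ are iid centered Gaussian and independent of $g_1=|\xi_1|$. Hence
\[
\varphi(q_n)=\tfrac12\mathbb P\{g_1+\dots+g_k>0\text{ for }1\le k\le n\},
\]
which is of order $n^{-1/2}$. For free summands with the same symmetrized Rayleigh law, the order is $n^{-1/3}$ by Theorem \ref{thmB}.
\end{example}

\end{document}
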